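# A short proof of the kernel regression rates for 2-mixing multivariate time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric predictors of a spatio-temporal process can be written as kernel regression estimators which pool several dependent time series. Johannes and Subba Rao (2006) obtained pointwise rates for such estimators. They assume polynomial 2-mixing, sufficiently fast between different series, together with moment, joint density and smoothness conditions. In this paper a short, self-contained proof of their main theorem is given. After rescaling, the summands obey a single covariance bound, which is summed over the lags by one elementary integral. For a fixed number of series no hypothesis is added, and in the intermediate mixing range the rate is improved.

The printed statement needs three corrections. The rates refer to the squared error, the number of series cannot grow arbitrarily fast, and at one critical mixing size an extra factor is required, for which a logarithm suffices. Examples show that none of these corrections can be omitted.

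**Keywords and phrases** Covariance inequality, kernel estimation, mixing, multivariate time series, nonparametric regression, spatio-temporal processes.

## 1 Introduction

When a response is recorded over time at several sites, one often wishes to pool the sites in order to estimate a function common to all of them, such as a covariance or a predictor. A convenient model is a collection of time series $\{(X_{t,i},Z_{t,i})\}_t$, with values in $\mathbb R\times\mathbb R^\eta$, where

$$\mathbb E[X_{t,i}\mid Z_{t,i}=z]=\varphi(z),\qquad t=1,\dots,T,\quad i=1,\dots,N. \tag{1.1}$$

Johannes and Subba Rao (2006), referred to below as JS, estimate $\varphi$ by a pooled kernel estimator. Their main result, Theorem 3.1, shows how the rate of convergence deteriorates as the dependence within each series increases. Their theorems on spatio-temporal prediction are applications of it.

The proof in JS follows Bosq (1998). The variance is divided into four sums. Two of these are divided again into short and long lags, and three choices of cut-off are needed to cover the different cases. The later treatment in Johannes and Subba Rao (2007), which is the closest other work we know, also partitions the lags, and reaches the same exponents for regression.

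Here our object is to remove this case-by-case analysis. We rescale each summand by its natural standard deviation. One covariance bound then covers the numerator and the denominator of the estimator, and both equal and different series. We sum it by means of

$$\int_0^\infty\min(A,Bx^{-a})\,dx=\frac{a}{a-1}\,A^{1-1/a}B^{1/a},\qquad A,B\ge0,\quad a>1. \tag{1.2}$$

No cut-off has to be chosen, and the critical mixing size can be read off from the exponent. The same integral also yields the mixing inequality that we need, so no result on mixing is quoted without proof.

The ingredients are classical. The two estimates which make up our covariance bound are those of JS, Lemma A.1, and one of them rests on the inequality of Davydov (1968). The ideas of deriving that inequality from level sets, and of expressing a sum of covariance bounds as an integral, are taken from Rio (1993) (cf. Ango Nze and Doukhan (1993) for kernel estimators). Johannes and Subba Rao (2007, Proposition 3.1) use level sets, and balance two covariance bounds optimally, for a density estimator with a rectangular kernel. Our contribution is the reduction of the general theorem to (1.2), the sharper exponent which results, and the examples.

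In Section 2 we define the estimator and state the assumptions. In Section 3 we give the rates and explain the three corrections to the printed theorem. In Section 4 we deduce the rates for spatio-temporal prediction. In Section 5 we show that the corrections are necessary. The proofs are collected in the Appendix, where Section A.1 contains the entire proof of the main theorem.

## 2 The model and assumptions

We suppose that (1.1) holds and that the law of $(X_{t,i},Z_{t,i})$ does not depend on $t$. Let $f_i$ be the density of $Z_{t,i}$ and let $g_i=\varphi f_i$. The point $z\in\mathbb R^\eta$ is fixed throughout. Given a kernel $K$ and bandwidths $b_i$, write $K_b(u)=b^{-\eta}K(u/b)$ and define

$$\hat g=\frac1{NT}\sum_{i,t}X_{t,i}K_{b_i}(Z_{t,i}-z),\qquad \hat f=\frac1{NT}\sum_{i,t}K_{b_i}(Z_{t,i}-z),\qquad \hat\varphi(z)=\hat g/\hat f,$$

with $\hat\varphi(z)=0$ if $\hat f=0$. The targets of $\hat g$ and $\hat f$ are $g=N^{-1}\sum_ig_i(z)$ and $f=N^{-1}\sum_if_i(z)$, so that $g=\varphi(z)f$.

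The letter $C$ denotes finite positive constants which do not depend on $N$, $T$, the indices or the bandwidths.

**Assumption 2.1 (Moments and densities).**

(i) For some $p>2$ and constants $\delta_i$, we have $f_i\le\delta_i$ and $\mathbb E[|X_{t,i}|^p\mid Z_{t,i}=\cdot\,]f_i\le\delta_i^p$.

(ii) For $t\ne\tau$ the pair $(Z_{t,i},Z_{\tau,j})$ has a density $f_{i,j}^{(t,\tau)}$. For some $p_F,p_G>2$, the functions

$$F(u,v)=f_{i,j}^{(t,\tau)}(u,v)-f_i(u)f_j(v),$$

$$G(u,v)=\mathbb E[X_{t,i}X_{\tau,j}\mid Z_{t,i}=u,Z_{\tau,j}=v]\,f_{i,j}^{(t,\tau)}(u,v)-g_i(u)g_j(v)$$

satisfy $\|F\|_{p_F}\le C$ and $\|G\|_{p_G}\le C$.

We set

$$q=1-\frac2p,\qquad \varpi=1-\frac2{\min(p_F,p_G)},\qquad \mathfrak r_0=\frac1q+\frac1\varpi .$$

For random vectors $\xi$ and $\zeta$, let $\alpha(\xi,\zeta)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\xi)$ and $B\in\sigma(\zeta)$.

**Assumption 2.2 (Temporal dependence).** There are mixing sizes $\mathfrak r\ge0$ and $\mathfrak u\ge\mathfrak r_0$ such that, for $t\ne\tau$,

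$$\alpha\big((X_{t,i},Z_{t,i}),(X_{\tau,j},Z_{\tau,j})\big)\le C\begin{cases}|t-\tau|^{-\mathfrak r},& i=j,\\ |t-\tau|^{-\mathfrak u},& i\ne j.\end{cases}$$

**Assumption 2.3 (Kernel and smoothness).**

(i) $K(u)=\prod_{k=1}^\eta\ell(u_k)$ has order $r$. That is, $\ell$ is bounded, $\int\ell=1$, $\int x^k\ell(x)\,dx=0$ for integers $1\le k<r$, and $\int|x|^r|\ell(x)|\,dx<\infty$.

(ii) For each $i$ we have $f_i(z)>0$, and there are $s_i,\triangle_i,\epsilon_i>0$ with the following property. For $w_i=f_i$ and for $w_i=g_i$ there is a polynomial $P$ of degree less than $s_i$, with $P(0)=w_i(z)$, such that

$$|w_i(z+v)-P(v)|\le\triangle_i|v|^{s_i}\qquad\text{for }|v|<\epsilon_i.$$

We write $\rho_i=\min(r,s_i)$.

**Remark 2.1.** These assumptions follow from those of JS, Theorem 3.1. In particular, Assumption 2.3(ii) is what their smoothness class $\mathfrak G^\eta_{s_i,\triangle_i}$ provides at the point $z$. JS also require joint stationarity and the strict inequality $\mathfrak u>\mathfrak r_0$, and we use neither. □

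In order to let $N$ grow, we need some uniformity in $i$. The following assumption holds automatically when $N$ is fixed.

**Assumption 2.4 (Uniformity).** The quantities $\|f_i\|_\infty$, $1/f_i(z)$, $s_i$, $1/\epsilon_i$ and $\delta_i/\triangle_i$ are bounded in $i$.

## 3 Nonparametric regression with multivariate time series

The mixing size $\mathfrak r$ determines an effective sample size $n$ and an exponent $\kappa$:

| Case | Mixing size | $n$ | $\kappa$ |
|---|---|---|---|
| (i) | $\mathfrak r>\mathfrak r_0$ | $T$ | $1$ |
| (ii) | $1/q<\mathfrak r\le\mathfrak r_0$ | $NT$ | $1+\varpi+q-\varpi q\mathfrak r$ |
| (iii) | $\mathfrak r<1/q$ | $NT^{q\mathfrak r}$ | $1+q$ |
| (iv) | $\mathfrak r=1/q$ | $NT/(1+\log T)$ | $1+q$ |

Define

$$R(n,\kappa)=\frac1N\sum_{i=1}^N(\delta_i^2)^{\frac{2\rho_i}{2\rho_i+\kappa\eta}}\,(\triangle_i^2)^{\frac{\kappa\eta}{2\rho_i+\kappa\eta}}\;n^{\frac{-2\rho_i}{2\rho_i+\kappa\eta}} .$$

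**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold, and let $b_i\asymp\{\delta_i^2/(\triangle_i^2n)\}^{1/(2\rho_i+\kappa\eta)}$ uniformly in $i$. Then, as $T\to\infty$,*

$$|\hat\varphi(z)-\varphi(z)|^2=O_p\big(R(n,\kappa)\big) \tag{3.1}$$

*in each of the following situations.*

*(a) $N$ is fixed and $\mathfrak r>0$.*

*(b) $N$ may depend on $T$, Assumption 2.4 holds, $n\to\infty$, $R(n,\kappa)\to0$, and*

$$n\,b_i^{(\kappa-1)\eta}\le CT\qquad\text{for all }i\le N. \tag{3.2}$$

*In case (ii) the theorem remains true if $\kappa$ is replaced throughout by $\kappa_*=1+(\kappa-1)/(q\mathfrak r)$.*

We observe that $\kappa_*<\kappa$ whenever $1/q<\mathfrak r<\mathfrak r_0$, so in this range the last assertion gives a faster rate than that of JS.

**Remark 3.1 (Comparison with the printed statement).** For fixed $N$ the bandwidths are simply $b_i\asymp n^{-1/(2\rho_i+\kappa\eta)}$. These are the bandwidths of JS, whose $O(\cdot)$ must be read as an exact order. In cases (i)–(iii), $R(n,\kappa)$ is the expression in their (3.5)–(3.7). If $\mathfrak r=0$ and $N$ is fixed, this expression is constant and asserts no convergence.

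Read literally, the printed theorem is false in three respects.

1. The square in (3.1) is missing. This is a misprint, and the square appears in Johannes and Subba Rao (2007).
2. No restriction on $N$ is stated. This is harmless for fixed $N$. However, their variance bounds (A.20) and (A.21) contain a term which does not decrease with $N$, and (3.2) is the condition under which that term may be dropped. In case (i) the condition always holds.
3. The value $\mathfrak r=1/q$ is included in case (iii), without a logarithm. Their proof bounds $\sum_{k\le T}k^{-q\mathfrak r}$ by a multiple of $T^{1-q\mathfrak r}$, which fails at this value.

Section 5 gives a counterexample for each point. □

The theorem is a consequence of the following bound, which needs no relation between $N$, $T$ and the bandwidths.

**Proposition 3.2.** *Suppose Assumptions 2.1–2.4 hold. Then, for all $N$, $T$ and $b_1,\dots,b_N\in(0,1]$,*

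$$\mathbb E|\hat g-g|^2+\mathbb E|\hat f-f|^2\le\frac CN\sum_{i=1}^N\Big\{\triangle_i^2b_i^{2\rho_i}+\frac{\delta_i^2}{Tb_i^{\eta}}+\frac{\delta_i^2}{nb_i^{\kappa\eta}}\Big\}. \tag{3.3}$$

*In case (ii), $\kappa$ may be replaced by $\kappa_*$.*

When (3.2) is reversed, there are enough series to compensate for slow mixing.

**Corollary 3.3.** *Suppose Assumptions 2.1–2.4 hold and $b_i\asymp\{\delta_i^2/(\triangle_i^2T)\}^{1/(2\rho_i+\eta)}$ uniformly in $i$. If $T\to\infty$, $R(T,1)\to0$ and $T\le Cn\,b_i^{(\kappa-1)\eta}$ for all $i\le N$, then $|\hat\varphi(z)-\varphi(z)|^2=O_p(R(T,1))$.*

Suppose in addition that $\triangle_i/\delta_i$ is bounded, and let $\rho=\min_i\rho_i$. It is then enough that $N$ be at least of order $T^{\eta(\kappa-1)/(2\rho+\eta)}$ in case (ii), and of order $T^{q\eta/(2\rho+\eta)+1-q\mathfrak r}$ in case (iii). These are the orders in JS, Corollary 3.2.

## 4 Prediction of spatio-temporal processes

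In this section the response at time $t$ and site $l$ is

$$Y_{t,l}=\Phi_t(U_{t,l})+V_{t,l}.$$

The measurable random field $\Phi$ and the covariates $U$ are stationary in time, and the errors $V$ are iid and centred. The three are mutually independent.

Fix a lag $s\ge0$ and divide the sites into $N$ disjoint groups of size $m$. If group $i$ consists of $l_1,\dots,l_m$, let

$$\underline U_{t,i}=(U_{t,l_1},U_{t-s,l_2},\dots,U_{t-s,l_m}),$$

and let $\underline Y_{t,i}$ be the corresponding responses. Write $\underline\Phi_t(\underline u)=(\Phi_t(u_1),\Phi_{t-s}(u_2),\dots,\Phi_{t-s}(u_m))$. The next result is JS, Proposition 2.1.

**Proposition 4.1.** *Suppose the vectors $\underline U_{t,i}$ have mixing size $\mathfrak a$ within groups and $\mathfrak c$ between groups. Suppose also that, for $t\ne\tau$,*

$$\alpha\big(\underline\Phi_t(\underline u),\underline\Phi_\tau(\underline v)\big)\le D(\underline u,\underline v)|t-\tau|^{-\mathfrak b},\qquad \mathbb E\,D(\underline U_{t,i},\underline U_{\tau,j})\le C .$$

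*Then $(\underline Y_{t,i},\underline U_{t,i})$ has mixing size $\min(\mathfrak a,\mathfrak b)$ within groups and $\min(\mathfrak c,\mathfrak b)$ between groups.*

By independence, each of the following choices satisfies (1.1). For the first two we suppose that $\Phi$ is centred, and that $\operatorname{cov}(\Phi_t(u),\Phi_{t-s}(v))=c_{H,s}(H(u,v))$ for a known function $H$.

- *Covariance.* Take $m=2$, let $X_{t,i}$ be the product of the two responses, and let $Z_{t,i}=H(\underline U_{t,i})$. Then $\varphi=c_{H,s}$.
- *Variance.* Take $m=1$ and $s=0$, with $X_{t,i}=Y_{t,i}^2$ and $Z_{t,i}=H(U_{t,i},U_{t,i})$. Then $\varphi=c_{H,0}+\operatorname{var}(V_{t,i})$.
- *Optimal predictor.* Let $X_{t,i}$ be the first response in the group, and let $Z_{t,i}$ consist of the other responses and $\underline U_{t,i}$. Then $\varphi$ is the conditional mean of $\Phi_t(u_1)$ given the responses at $u_2,\dots,u_m$ at time $t-s$.

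**Corollary 4.2.** *Suppose the conditions of Proposition 4.1 hold, one of these choices satisfies Assumptions 2.1 and 2.3, and $\min(\mathfrak b,\mathfrak c)>\mathfrak r_0$. Then Theorem 3.1 applies to that choice, in situation (a) or (b), with $\mathfrak r=\mathfrak a$.*

This gives Theorems 4.1 and 5.1 of JS, subject to the corrections in Remark 3.1.

## 5 Two examples

Nothing in this section is used in the proof of Theorem 3.1. In both examples $\eta=1$, $z=0$, $\varphi=0$, and $Z_{t,i}$ is standard normal. The kernel is the indicator of $[-1/2,1/2]$, and $\rho_i=2$.

**Example 5.1 (A common factor).** Let $X_{t,i}=\varepsilon_t$, where all the $\varepsilon_t$ and $Z_{t,i}$ are independent and standard normal. The assumptions hold for every $\mathfrak r$ and $\mathfrak u$. Given the covariates, and provided $\hat f\ne0$, we have $\hat\varphi(0)=\sum_ta_t\varepsilon_t$ with $\sum_ta_t=1$. This is a centred normal variable with variance at least $1/M$, where $M$ is the number of nonzero weights.

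If $N=1$ and $b_1=T^{-1/5}$, then $M=O_p(T^{4/5})$. Hence $|\hat\varphi(0)|$ is not $O_p(T^{-4/5})$, and the square in (3.1) is needed.

For every $N$ we have $M\le T$, so the squared error is never $o_p(1/T)$. But in cases (ii) and (iii), $R(n,\kappa)=o(1/T)$ if $N$ grows faster than every power of $T$. Hence some restriction on $N$ is needed. □

We now consider the critical size. Let $N=1$, $p=4$ and $\mathfrak r=1/q=2$. The printed theorem, with the square restored, prescribes $b_1=T^{-2/11}$ and asserts that the squared error is $O_p(T^{-8/11})$.

**Proposition 5.1.** *There is a stationary process satisfying Assumptions 2.1–2.3 with $N=1$, $p=4$, $\mathfrak r=2$ and any $p_F,p_G>2$, for which the estimator with $b_1=T^{-2/11}$ satisfies*

$$T^{8/11}|\hat\varphi(0)-\varphi(0)|^2\to\infty$$

*in probability along a subsequence.*

The construction uses rare and long excursions. It is modelled on the counterexamples to the central limit theorem in Doukhan, Massart and Rio (1994).

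## 6 Concluding remarks

We have shown that the rates of JS follow from one covariance bound and the integral (1.2). The argument involves the observations only two at a time, and it uses only the upper bound on their mixing coefficients. We have not shown that $\kappa_*$ is the best exponent in case (ii). In case (iv), Proposition 5.1 shows that some unbounded factor is necessary, but it does not determine the best power of the logarithm.

## A Appendix: Proofs

### A.1 Proofs for Section 3

The identity (1.2) is checked by integrating on either side of $x=(B/A)^{1/a}$. We first use it to recover Davydov's inequality.

**Lemma A.1.** *If $\xi,\zeta\in L^p$, then $|\operatorname{cov}(\xi,\zeta)|\le\frac4q\,\alpha(\xi,\zeta)^q\,\|\xi\|_p\|\zeta\|_p$.*

**Proof.** We may suppose that both norms equal one. Write $\xi=\int_0^\infty\xi_x\,dx$, where $\xi_x=\mathbb I\{\xi>x\}-\mathbb I\{\xi<-x\}$, and similarly for $\zeta$. With $\alpha=\alpha(\xi,\zeta)$, the definition of $\alpha$ gives $|\operatorname{cov}(\xi_x,\zeta_y)|\le4\alpha$. This covariance is also at most $2P(|\xi|>x)\le2x^{-p}$ in absolute value, and likewise at most $2y^{-p}$. The region $\{x,y>0:\max(x,y)^2\le v\}$ has area $v$. Therefore, by (1.2),

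$$|\operatorname{cov}(\xi,\zeta)|\le4\int_0^\infty\!\!\int_0^\infty\min\big(\alpha,\max(x,y)^{-p}\big)\,dx\,dy=4\int_0^\infty\min(\alpha,v^{-p/2})\,dv=\frac4q\alpha^q.\qquad\square$$

**Proof of Proposition 3.2.** Let $(\tilde X_{t,i},w_i,\hat w,w)$ stand for either $(X_{t,i},g_i,\hat g,g)$ or $(1,f_i,\hat f,f)$. Since $|x|^k\le1+|x|^p$ for $1\le k\le p$, while $f_i\le C$ and $\delta_i\ge f_i(z)\ge1/C$, we have

$$\mathbb E\big[|\tilde X_{t,i}/\delta_i|^k\mid Z_{t,i}=\cdot\,\big]f_i\le C,\qquad1\le k\le p. \tag{A.1}$$

The kernel is bounded and integrable, so $\|K_b\|_k\le Cb^{-\eta(1-1/k)}$ for $k\ge1$.

*The variance.* Define

$$\sigma_i=\delta_ib_i^{-\eta/2},\qquad W_{t,i}=\sigma_i^{-1}\tilde X_{t,i}K_{b_i}(Z_{t,i}-z).$$

By (A.1), $\|W_{t,i}\|_2\le C$ and $\|W_{t,i}\|_p\le Cb_i^{-\eta q/2}$. Fix $i$ and $j$, let $h=(b_ib_j)^{\eta/2}\le1$, and let $\mathfrak v=\mathfrak r$ if $i=j$ and $\mathfrak v=\mathfrak u$ otherwise. For $t\ne\tau$ we have

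$$|\operatorname{cov}(W_{t,i},W_{\tau,j})|\le C\min\big(h^{\varpi},\;h^{-q}|t-\tau|^{-q\mathfrak v}\big). \tag{A.2}$$

The second bound is Lemma A.1. For the first, note that when $\tilde X=X$ the covariance equals

$$\frac h{\delta_i\delta_j}\iint K_{b_i}(u-z)K_{b_j}(v-z)\,G(u,v)\,du\,dv .$$

By Hölder's inequality its absolute value is at most $Ch^{1-2/p_G}\le Ch^\varpi$. When $\tilde X=1$, replace $G$ and $p_G$ by $F$ and $p_F$.

Let $\Lambda_{ij}=\sum_{k=1}^T\min(h^\varpi,h^{-q}k^{-q\mathfrak v})$. The covariances with $t=\tau$ are bounded by $C$, by the Cauchy–Schwarz inequality. Hence

$$\operatorname{var}(\hat w)\le\frac C{N^2T}\sum_{i,j}\sigma_i\sigma_j(1+\Lambda_{ij}). \tag{A.3}$$

The terms of $\Lambda_{ij}$ are nonincreasing in $k$. Therefore, whenever $q\mathfrak v>1$, (1.2) gives

$$\Lambda_{ij}\le Ch^{\varpi-(\varpi+q)/(q\mathfrak v)}=Ch^{\varpi(1-\mathfrak r_0/\mathfrak v)}. \tag{A.4}$$

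This is bounded if $\mathfrak v\ge\mathfrak r_0$, which covers $i\ne j$ and case (i). In case (ii) we have $\kappa-1=\varpi q(\mathfrak r_0-\mathfrak r)$, so (A.4) reads $\Lambda_{ii}\le Ch^{1-\kappa_*}\le Ch^{1-\kappa}$. In cases (iii) and (iv) we simply use $\Lambda_{ii}\le h^{-q}\sum_{k\le T}k^{-q\mathfrak r}$. In every case, therefore,

$$\Lambda_{ii}\le C\,\frac{NT}{n}\,b_i^{-(\kappa-1)\eta},$$

and in case (ii) the same holds with $\kappa_*$. Substituting in (A.3) and using $(\sum_i\sigma_i)^2\le N\sum_i\sigma_i^2$ yields the last two terms of (3.3).

*The bias.* Let $\epsilon=\min(1,\inf_i\epsilon_i)$, and let $P$ be the polynomial in Assumption 2.3(ii). By (A.1), $|w_i|\le C\delta_i\le C\triangle_i$. Hence $|P(v)|\le C\triangle_i$ for $|v|<\epsilon$. Since $P$ has bounded degree, its coefficients are also bounded by $C\triangle_i$.

Let $P_0$ consist of the terms of $P$ of degree less than $\rho_i$. Then

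$$|w_i(z+v)-P_0(v)|\le C\triangle_i|v|^{\rho_i}\qquad\text{for all }v.$$

For $|v|<\epsilon$ this follows from Assumption 2.3(ii), and for $|v|\ge\epsilon$ both $w_i(z+v)$ and $P_0(v)$ obey the bound separately. The kernel has order $r\ge\rho_i$, so $\int K(u)P_0(b_iu)\,du=w_i(z)$. Consequently

$$|\mathbb E\hat w-w|\le\frac1N\sum_i\int|K(u)|\,|w_i(z+b_iu)-P_0(b_iu)|\,du\le\frac CN\sum_i\triangle_ib_i^{\rho_i}.$$

Squaring and applying Jensen's inequality gives the first term of (3.3). □

**Proof of Theorem 3.1.** In both situations $n\to\infty$, so eventually all $b_i\le1$. Situation (a) is then a special case of (b), because $n\le NT$ and $\kappa\ge1$.

By (3.2), the second term in (3.3) is at most a constant times the third. The chosen bandwidth makes the first and third terms of the same order as the $i$th summand of $R=R(n,\kappa)$. By Chebyshev's inequality, $\hat g-g$ and $\hat f-f$ are therefore $O_p(R^{1/2})$. Since $R\to0$ and $f\ge1/C$, we have $\hat f\ge f/2$ with probability tending to one. On this event

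$$\hat\varphi(z)-\varphi(z)=\frac{(\hat g-g)-\varphi(z)(\hat f-f)}{\hat f},$$

which proves (3.1). The argument is unchanged for $\kappa_*$. □

**Proof of Corollary 3.3.** The third term in (3.3) is now at most a constant times the second, and the bandwidth balances the first two. We conclude as above, with $R=R(T,1)$. □

### A.2 Proofs for Section 4

**Proof of Proposition 4.1.** Lags $|t-\tau|\le s$ are absorbed in the constant, so suppose $|t-\tau|>s$. Take $A\in\sigma(\underline Y_{t,i},\underline U_{t,i})$ and $B\in\sigma(\underline Y_{\tau,j},\underline U_{\tau,j})$, and let $\mathcal G$ be generated by all the covariates and errors. Then

$$\operatorname{cov}(\mathbb I_A,\mathbb I_B)=\mathbb E\operatorname{cov}(\mathbb I_A,\mathbb I_B\mid\mathcal G)+\operatorname{cov}\big(P(A\mid\mathcal G),P(B\mid\mathcal G)\big).$$

Since $\Phi$ is independent of $\mathcal G$, the first term is at most $|t-\tau|^{-\mathfrak b}\,\mathbb ED(\underline U_{t,i},\underline U_{\tau,j})$ in absolute value.

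In the second term, the errors belonging to the two times are independent and can be integrated out. What remains is the covariance of a $[0,1]$-valued function of $\underline U_{t,i}$ with a $[0,1]$-valued function of $\underline U_{\tau,j}$. Writing each function as an integral of indicators bounds this by $\alpha(\underline U_{t,i},\underline U_{\tau,j})$. □

**Proof of Corollary 4.2.** The pair $(X_{t,i},Z_{t,i})$ is a function of $(\underline Y_{t,i},\underline U_{t,i})$, so it inherits the sizes in Proposition 4.1. Since $\mathfrak b>\mathfrak r_0$, the sizes $\min(\mathfrak a,\mathfrak b)$ and $\mathfrak a$ give the same $n$ and $\kappa$. □

### A.3 Proof of Proposition 5.1

*Construction.* Let $m$ run through $1,2,4,8,\dots$, and put

$$\beta_m=2^{-6m},\qquad I_m=(\beta_m/4,\beta_m/2),\qquad\mathcal J_m=\{9m+1,\dots,10m\}.$$

The intervals $I_m$ are disjoint, as are the sets $\mathcal J_m$. We call $0$ and the members of the $\mathcal J_m$ *levels*. For $j\in\mathcal J_m$, let $x_j=2^{j/2}(\beta_m/m)^{1/4}$ and let $d_j$ be the uniform density on $I_m$. Let $x_0=1$.

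For each level $j$, cut $\mathbb Z$ into blocks of length $2^j$, with a uniformly random offset. Each block is *active* with probability $4^{-j}$ and carries a standard normal *mark*. All these choices are independent. Let $J_t$ be the highest level whose block containing $t$ is active. It exists almost surely, by the Borel–Cantelli lemma and because level $0$ is always active.

Let $X_t$ be $x_{J_t}$ times the mark of that block. Let $Z_t$ be the $d_{J_t}$-quantile of $\omega_t$, where the $\omega_t$ are further independent uniform variables. It remains to choose $d_0$. On $I_m$ we have

$$\sum_{j\ge1}2^{-j}d_j\le4\cdot2^{-3m}\le\tfrac12. \tag{A.5}$$

Thus $\sum_{j\ge1}P(J_t=j)d_j$ is at most $2^{-11}$, and it vanishes outside $(0,1)$. We may therefore choose a bounded density $d_0$ which makes $Z_t$ standard normal. The process is stationary, and $\varphi=0$ because the marks are centred.

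*The assumptions.* Assumption 2.3 is clear. Since $4^{-j}x_j^4=\beta_m/m$ for $j\in\mathcal J_m$, we have $\mathbb E[X_t^4\mid Z_t=\cdot\,]f_1\le3f_1+12$.

Let $t\ne\tau$. Since $P(J_t=j,J_\tau=l)\le2^{-j}2^{-l}$, the joint density of $(Z_t,Z_\tau)$ is at most $d(u)d(v)$, where $d=\sum_j2^{-j}d_j$. This function is integrable, and it is bounded by (A.5). Only a shared mark contributes to $G$, so

$$0\le G(u,v)\le\sum_{j\ge1}4^{-j}x_j^2\,d_j(u)d_j(v).$$

On $I_m\times I_m$ the sum is at most $16\,\beta_m^{-3/2}2^{-9m}=16$, and it vanishes off these squares. Hence Assumption 2.1 holds for all $p_F,p_G>2$.

For the mixing condition, repeat the construction using only the levels with $2^j\le k$. The resulting observations at $t$ and $t+k$ are independent, because they use different blocks and their laws do not depend on the offsets. Each differs from the original observation with probability at most $\sum_{2^j>k}4^{-j}\le\frac43k^{-2}$. The mixing coefficient at lag $k$ is therefore at most $6k^{-2}$.

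*The lower bound.* Take $T=2^{33m}$, so that $b_1=\beta_m$. For $j\in\mathcal J_m$, let $A_j$ be the number of active blocks of level $j$ inside $\{1,\dots,T\}$. Let $B_j$ be the number of these which meet no active block of a higher level, and put $\mu_j=T8^{-j}\ge2^{3m}$.

Given the offsets, $A_j$ is binomial with mean in $[\mu_j-1,\mu_j]$. A block meets at most two blocks of each higher level, so $\mathbb E(A_j-B_j)\le4^{-j}\mu_j$. The inequalities of Chebyshev and Markov give $P(B_j<\mu_j/4)\le C2^{-3m}$. Thus, with probability tending to one, $B_j\ge\mu_j/4$ for all $m$ levels in $\mathcal J_m$.

On a block counted by $B_j$, every $Z_t$ lies in $I_m$, which is inside the kernel window. The mark of that block therefore enters $T\beta_m\hat g$ with coefficient $2^jx_j$. Given everything except the marks, $\hat g$ is centred normal, and on the event above its variance is at least

$$\frac1{(T\beta_m)^2}\sum_{j\in\mathcal J_m}\frac{\mu_j}4\,4^jx_j^2=\frac{\sqrt m}{4T\beta_m^{3/2}}=\frac{\sqrt m}4\,T^{-8/11}.$$

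Finally, $\hat f$ is nonnegative with $\mathbb E\hat f\le1$, and it is positive on that event. Hence $T^{8/11}\hat\varphi(0)^2\to\infty$ in probability as $m\to\infty$. □
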